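# Selection without Tanking: Fast Playoffs in Which Losing Never Helps

Claude

*Autonomous unpublished manuscript*

**Abstract.** A knockout tournament gives nobody a reason to lose on purpose, but when games are noisy the Swiss System finds the best player in fewer rounds. We ask whether this speed must be paid for in incentives, and show that, up to constant factors, it need not. Suppose that the best of $n$ players beats every opponent with probability at least $1/2+\epsilon$, where $\epsilon$ is known, and that an adversary decides all other games. Each player plays at most once per round. We construct a playoff that selects the best player with probability at least $1-\Delta$, using $O(\epsilon^{-2}\lg(n/\Delta))$ rounds and $O(\epsilon^{-2}n\lg(1/\Delta))$ games in expectation. In this playoff, for every matrix of win probabilities, no single player can raise his chance of the title by throwing games. For $\epsilon,\Delta\le 1/4$ both bounds are optimal even without the incentive requirement. We also treat unequal known win probabilities. The construction replays parts of the tournament, and these replays involve players who are out of contention.

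## 1 Introduction

A playoff should find the best player quickly, and it should never reward a defeat. The two aims appear to conflict. A fast playoff keeps losers in contention and pairs players according to their records. This is exactly what allows a player to rearrange the draw by losing.

Adler, Gemmell, Harchol-Balter, Karp and Kenyon [AGHKK] studied the first aim. They showed that a variant of the Swiss System beats the obvious knockout tournaments by a factor of $\lg\lg n$. Knockouts, however, achieve the second aim, and Swiss tournaments in general do not.

For an example, suppose that Ann always beats Bob and Dan, Bob always beats Cat, Cat always beats Ann and Dan, and Dan always beats Bob. They play three rounds, with first against second and third against fourth in the current standings, and ties are broken alphabetically. If everyone tries, Cat finishes undefeated. If Ann throws her first game, Bob goes on to beat Cat, and Ann takes the title on the tie-break.

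We ask whether the extra rounds of a knockout are the price of ruling out such behavior.

**The Adversary Model.** We measure speed and accuracy as in [AGHKK]. There are $n\ge2$ players, and the games of a round form a matching. One player, whose identity is unknown, is Player 1. He wins each game against Player $j$ with probability $1/2+a_j$, independently of the past. The advantages $0<a_2\le\dots\le a_n$ are known, but not which opponent has which. Every other game is decided by an adversary who knows the identities and all earlier results. The playoff must name Player 1 with probability at least $1-\Delta$, where $0<\Delta\le1/4$. For $1\le i\le\lfloor\lg n\rfloor$, let $\epsilon_i$ be the average of $a_2,\dots,a_{2^i}$.

**Tanking-Proof Playoffs.** Let $(p_{xy})$ be any matrix of probabilities with $p_{xy}+p_{yx}=1$. It need not be transitive or have a best player. When both players try, $x$ beats $y$ with probability $p_{xy}$, independently of other games. A player may instead *throw* a game and lose it for certain. A playoff is *tanking-proof* if, for every matrix, every player $x$ and every history, never throwing maximizes the probability that $x$ becomes champion, given that the others try.

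This definition concerns one prize and one deviating player. As in the literature on manipulation, it allows a player to be indifferent.

### 1.1 Main Results

Suppose first that every $a_j$ is at least a known $\epsilon$. A knockout whose series each fail with probability $\Delta/\lg n$ is tanking-proof, and we know of no earlier tanking-proof design that is faster. The bounds compare as follows.

| Design | Expected rounds | Tanking-proof |
|---|---|---|
| Knockout with series | $O(\epsilon^{-2}\lg n\,\lg\frac{\lg n}{\Delta})$ | yes |
| Swiss variant [AGHKK] | $O(\epsilon^{-2}\lg\frac1\Delta\,(\lg n+\lg\lg\frac1\Delta))$ | not addressed |
| Theorem 10 | $O(\epsilon^{-2}(\lg n+\lg\frac1\Delta))$ | yes |

We gain a factor of order $\lg\lg n$ over the knockout for constant $\Delta$, and of order $\lg n$ for $\Delta=1/n$. Our playoff is deterministic and uses $O(\epsilon^{-2}n\lg(1/\Delta))$ games in expectation. When all advantages equal $\epsilon\le1/4$, no playoff of any kind improves either bound by more than a constant factor. For constant $\Delta$, our bound on rounds holds in the worst case as well.

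For arbitrary known advantages, Theorem 11 gives a randomized tanking-proof playoff whose expected number of rounds is
$$O\Big(\sum_{i=1}^{\lfloor\lg n\rfloor}\frac1{\epsilon_i^2}+\frac{\lg(1/\Delta)}{\epsilon_1^2}\Big).$$
This is never larger in order than the bound $O(\lg\frac1\Delta\sum_i\epsilon_i^{-2}+\epsilon_1^{-2}\lg\frac1\Delta\lg\lg\frac1\Delta)$ that [AGHKK] obtain with no incentive requirement.

The main idea is an *audit*. A provisional champion who has lost along the way must also win the tournament that would have followed had he not lost. In an ordinary Swiss tournament the number of such alternative histories is exponential in the number of rounds. We design a tournament in which they merge quickly, so that all of them can be played out at a constant factor in expected cost. The replays involve players who can no longer win the title, but our bounds do not rely on their effort. Our constants are large.

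Section 3 gives the lower bound. Section 4 defines the audit and proves that it makes a playoff tanking-proof. Section 5 constructs a tournament with a short audit. Sections 6 and 7 derive the upper bounds.

## 2 Previous Results

Feige, Raghavan, Peleg and Upfal [FRPU] find the maximum with noisy comparisons in $O(\lg n)$ rounds and $O(n)$ comparisons, for fixed noise and confidence. The adversary model and the bounds for unequal advantages are due to [AGHKK]. Neither paper considers a player's incentive to lose.

Work on that incentive has mostly been negative. Pauly [P] proves impossibility results for tournaments with round-robin groups. Vong [V] shows, for a class of multistage tournaments, that manipulation is excluded exactly when only one player qualifies from each group. Stanton and Vassilevska Williams [SV] study manipulation of double elimination. Cseh, Führlich and Lenzner [CFL] exhibit and simulate profitable losses in Swiss tournaments. Monotonicity is also a standard axiom for rules that choose a winner from a complete round-robin, as in the work of Schneider, Schvartzman and Weinberg [SSW] on collusion. We have not found earlier work on the number of rounds that tanking-proof selection requires.

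Several of our tools have precedents. Repairing an algorithm so that it becomes monotone is a familiar theme in mechanism design. Hartline and Lucier [HL] do so in a Bayesian setting, and Chawla, Immorlica and Lucier [CIL] show that efficient black-box repairs can be impossible. Weighting candidates by their losses goes back to Berlekamp [B] and to Rivest et al. [RMKWS]. The three constructions of Section 5.3 adapt, respectively, hierarchical error correction as in Gács [G], Forney's concatenation [F], and the guess-and-confirm scheme of Yamamoto and Itoh [YI].

## 3 A Lower Bound for All Playoffs

The following bound uses a standard change of measure; compare [FRPU] and [AGHKK]. We include the proof for completeness.

**Theorem 1** *Let all advantages equal $\epsilon\le1/4$. Every playoff with error at most $\Delta$ needs, in the worst case, an expected $\Omega(\epsilon^{-2}\lg(n/\Delta))$ rounds and $\Omega(\epsilon^{-2}n\lg(1/\Delta))$ games.*

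**Proof.** Under $P_0$ every game is fair. Under $P_x$, player $x$ wins each game with probability $1/2+\epsilon$ and the other games are fair. Some $x$ is named with $P_0$-probability at most $1/n$. Each round contributes at most $4\epsilon^2$ to the relative entropy of $P_x$ with respect to $P_0$. Hence, by data processing,
$$4\epsilon^2\,E_x[\text{rounds}]\ge\tfrac34\ln n-\ln2 .$$

For $y\ne x$, modify $P_x$ so that $y$ wins each of his games with probability $1/2+\epsilon$. This is a legal scenario in which $y$ is Player 1. Only the games of $y$ contribute to the relative entropy, and each contributes at most $4\epsilon^2/(1/4-\epsilon^2)\le22\epsilon^2$. Hence
$$22\epsilon^2\,E_x[\text{games of }y]\ge(1-2\Delta)\ln\tfrac{1-\Delta}{\Delta}\ge\tfrac14\ln\tfrac1\Delta .$$
The two inequalities give the bound on rounds. Summing the second over $y$ gives the bound on games. □

## 4 Making a Playoff Tanking-Proof

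Fix the coin flips of a playoff. Suppose that every game it might schedule has an *address*, which determines the two players, and that no address is used twice. A *table* $\omega$ assigns a winner to every address, and so determines the champion. Write $\omega\le_x\omega'$ if $\omega'$ is obtained from $\omega$ by turning some losses of $x$ into wins. Call the playoff *monotone* if, whenever $x$ is champion under $\omega$ and $\omega\le_x\omega'$, he is also champion under $\omega'$.

**Lemma 2** *A playoff that is monotone for every outcome of its coins is tanking-proof.*

**Proof.** Fix the entries of the table that the given history has used. Draw the others independently from $(p_{xy})$, obtaining $\omega'$. Since no address is used twice, reading results from $\omega'$ reproduces the law of honest play. Now let $x$ follow any strategy, and obtain $\omega$ from $\omega'$ by recording the games that he throws as losses. The playoff then runs exactly as it does on $\omega$, and $\omega\le_x\omega'$. So if the strategy makes $x$ champion, honest play does too. □

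### 4.1 Formats

A *format* takes a list of entrants, runs for a fixed number of rounds, called its *length*, and names one entrant as winner. There are two kinds.

- A *series* has two entrants, who play an odd number of games. The majority wins.
- A *compound format* has stages $1,\dots,T$ and previously defined formats $F_1,\dots,F_T$. In stage $s$, some disjoint lists of entrants, called *heats*, play $F_s$ simultaneously. The heats of each stage, and the final winner, depend only on the list of entrants and on *who won the earlier heats*. The length is the sum of the lengths of the $F_s$.

We view a compound format as a tree. A *node* of depth $s$ is a possible record of the heat winners in stages $1,\dots,s$. A node of depth $T$ is a leaf and names a winner. Every other node prescribes the heats of the next stage.

The address of a game in a series is its number. In a compound format it consists of the node, the heat, and the address within that heat. We write $F(\omega)$ for the winner of $F$ under $\omega$.

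Entrants may be *dummies*. Their games are not played: a real player beats a dummy, and of two dummies the first listed wins. A format can thus serve for fewer entrants than it was designed for. We fill the list with dummies, and if one of these is named, we name a fixed original entrant instead.

### 4.2 The Audit

For an entrant $x$ and a table $\omega$, we define a set $O_x$ of *possible winners* and a *cost* $K_x$.

For a series, $O_x=\{x\}$ if $x$ wins it, and otherwise $O_x$ contains both entrants. The cost is the length of the series.

For a compound format we first define the *open* nodes. The root is open. A child of an open node is open if

- every heat without $x$ has the winner given by $\omega$, and
- the heat containing $x$, if there is one, has a winner from that heat's set $O_x$.

Then $O_x$ is the set of entrants named at open leaves. The cost of a non-leaf node is the cost $K_x$ of the heat containing $x$, or the length of the stage if $x$ has no heat there. The cost of the format is the sum of the costs of its open non-leaf nodes.

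The following program is run after $F$ has been played.

```
Program Audit(F, x)
  If F is a series: return {x} if x won it, else both entrants.
  Make a list of the non-leaf nodes on the path that was played.
  Do until the list is empty:
    Remove a node v from the list.
    If x has a heat at v, audit that heat for x.
    For each entrant y returned, other than that heat's actual winner:
      Go to the child of v that records y as the winner of that
        heat and the actual winners of the other heats.
      Play F from this child to a leaf.
      Add the non-leaf nodes visited to the list.
  Return the set of entrants named at all the leaves reached.
```

**Lemma 3** *For every format $F$ and entrant $x$:*

1. *$F(\omega)\in O_x(\omega)$.*
2. *If $\omega\le_x\omega'$, then $O_x(\omega')\subseteq O_x(\omega)$ and $K_x(\omega')\le K_x(\omega)$.*
3. *The audit returns $O_x$. Playing $F$ and auditing it take $K_x$ rounds in total and use no address twice.*

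**Proof.** All three claims are immediate for a series. For a compound format, assume them for its heats.

By (1) for the heats, every node on the path actually played is open. This gives (1).

Passing from $\omega$ to $\omega'$ does not affect a heat without $x$. In a heat with $x$, it can only shrink $O_x$ and $K_x$. By induction on depth, every node open under $\omega'$ is open under $\omega$, and its cost is no larger. This gives (2).

Finally, the initial play and the audit together visit exactly the open nodes. At each open non-leaf node they play the stage once, and they audit the heat of $x$ once. Distinct nodes use distinct addresses. This gives (3). □

We now measure how well a format serves Player 1. Call $F$ a *$(t,\tau,\beta)$-format* if it has length $t\le\tau$ and the following holds. Suppose that Player 1 is an entrant, that $F$ is played, and that it is later audited for him, possibly with other games in between. Then, for every adversary and conditional on everything before the start of $F$,
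$$E[K_1]\le\tau\qquad\text{and}\qquad E\,|O_1\setminus\{1\}|\le\beta .$$
We say that $F$ is *tuned to $\epsilon$* if this holds whenever Player 1 has advantage at least $\epsilon$ over all other real entrants. Filling a list with dummies preserves these parameters.

By Hoeffding's inequality, a series of $b$ games is a $(b,b,e^{-2\epsilon^2b})$-format tuned to $\epsilon$.

### 4.3 The Audited Playoff

Someone must receive the title when an audit fails, and that player must have no way to make it fail. We therefore keep one player out of the format altogether.

Let $\delta>0$, and let $f=O(\epsilon_1^{-2}\lg(1/\delta))$ be an odd integer such that Player 1 loses a series of $f$ games with probability at most $\delta$. The format $F$ below has length at most $\tau$, and may be chosen at random in advance.

```
Program Audited-Playoff(F, τ, δ)
  Set aside a fixed player d.
  Play F among the others. Let x be the winner.
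  x and d play a series of f games. If d wins, d is champion.
  Otherwise run Audit(F, x), abandoning it if F and the audit
    together would use more than τ/δ rounds.
  If the audit finishes and returns {x}, x is champion.
  Otherwise d is champion.
```

**Theorem 4** *The audited playoff is monotone, and never uses more than $f+\tau/\delta$ rounds. Suppose that, whenever Player 1 is not $d$, the chosen $F$ is a $(t,\tau,\delta)$-format with probability at least $1-\delta$. Then the error probability is at most $4\delta$, and the expected number of rounds is at most $f+4\tau$.*

**Proof.** Give the final series separate addresses for each possible $x$. By Lemma 3, a player $x\ne d$ is champion exactly when
$$O_x=\{x\},\qquad K_x\le\tau/\delta,\qquad x\text{ wins his series against }d .$$
Each condition survives turning losses of $x$ into wins. For the first, recall that $O_x$ can only shrink and is never empty. The games of $d$ affect only the final series, and winning that series makes him champion. So the playoff is monotone. The worst-case bound is immediate.

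If Player 1 is $d$, he wins the final series with probability at least $1-\delta$, and then there is no audit. The expected number of rounds is at most $\tau+f+\delta(\tau/\delta)$.

Otherwise, consider an auxiliary process that plays $F$ and the final series and then, whatever happened, audits $F$ for Player 1 to completion. Its adversary copies the real one for as long as the two processes agree. Let $\mathcal E$ be the event that $F$ has the stated parameters, that $O_1=\{1\}$, and that Player 1 wins the final series. Then $\Pr[\mathcal E]\ge1-3\delta$.

On $\mathcal E$, the real playoff agrees with the auxiliary process until it stops, and it uses at most $f+K_1$ rounds. It names Player 1 unless $K_1>\tau/\delta$. By Markov's inequality, this exception adds at most $\delta$ to the error. The expected number of rounds is at most $f+\tau+3\delta(\tau/\delta)$. □

## 5 A Format with a Short Audit

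It remains to find a format whose cost is proportional to the optimal number of rounds. We use the fact that a compound format remembers only the winner of each heat. If Player 1 wins a heat in all of its replays, those replays open no further branch outside the heat.

### 5.1 Counting Setbacks

In a compound format, call a step from a node to a child a *setback* if Player 1 has a heat at that node and the child records someone else as its winner.

**Lemma 5** *Suppose that every stage-$s$ heat that can contain Player 1 is a $(t_s,\tau_s,\beta_s)$-format. For $J\subseteq\{1,\dots,s\}$, consider the open nodes of depth $s$ whose setbacks occurred exactly in the stages of $J$. Their expected number is at most $\prod_{i\in J}\beta_i$. For $s<T$, their expected total cost is at most $\tau_{s+1}\prod_{i\in J}\beta_i$. In this bound $\tau_{s+1}$ may be replaced by $t_{s+1}$ if Player 1 has no heat at these nodes. In particular,*
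$$E[K_1]\le\sum_{s=1}^T\tau_s\prod_{i<s}(1+\beta_i).$$

**Proof.** A non-leaf node $v$ of depth $s$ is open exactly when its stage is begun at some time, either in the initial play or in the audit. Condition on the history up to that time.

If Player 1 has a heat at $v$, that heat is then played and later audited. So the expected cost of $v$ is at most $\tau_{s+1}$, and the expected number of open children reached by a setback is at most $\beta_{s+1}$. If he has no heat at $v$, the cost is $t_{s+1}$ and there is no setback. In both cases at most one open child is reached without a setback.

Summing over $v$ and using induction on $s$ proves the claims. □

### 5.2 A Swiss System of Heats

A format has *order* $\ell$ if it has $2^\ell$ entrants. Let $F$ have order $\ell\ge1$, put $g=2^\ell$, and let $m\ge1$ and $r\ge0$ be integers. The following compound format has order $m\ell$.

```
Program Swiss(F, m, r)
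  Do for T = m + ceil(5m/ℓ) + 5r stages:
    Sort all g^m entrants by the number of heats they have lost.
    Cut the sorted list into consecutive heats of g entrants.
    Each heat plays F. All but its winner have lost that heat.
  Name an entrant who has lost the fewest heats.
  (Break all ties by the original order of the entrants.)
```

**Lemma 6** *Whoever wins the heats, at most one entrant finishes with $r$ or fewer losses.*

**Proof.** Give an entrant with $j$ losses the weight $g^{-j}$. Let $\Psi$ be the sum, over unordered pairs of entrants, of the product of their weights.

After $s\le m$ stages, exactly $\binom sj(g-1)^jg^{m-s}$ entrants have $j$ losses. This follows by induction: for $s<m$ these numbers are multiples of $g$, so each heat consists of entrants with equal records. After $m$ stages the total weight is therefore $(2-1/g)^m$, and $\Psi<4^m$.

Now consider any stage, with sorted weights $w_1\ge w_2\ge\cdots$. The winner of heat $j$ has weight at most $u_j=w_{(j-1)g+1}$. For $j\ge2$ let
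$$I_j=\{(j-2)g+2,\dots,(j-1)g+1\}.$$
These sets are disjoint and have $g$ elements each. Every $k\in I_j$ satisfies $w_k\ge u_j$, and $k>(i-1)g+1$ for all $i<j$. So the pairs of heat winners contribute to $\Psi$ an amount
$$U\le\sum_{j\ge2}u_j\sum_{i<j}u_i\le\frac1g\sum_{j\ge2}\sum_{k\in I_j}w_k\sum_{h<k}w_h\le\frac\Psi g .$$
Every other pair has its product divided by at least $g$. The new value of $\Psi$ is thus at most
$$U+\frac{\Psi-U}g\le\frac{2g-1}{g^2}\,\Psi\le g^{-2/5}\,\Psi .$$
The last inequality holds for $g=2$ because $3/4<2^{-2/5}$, and for $g\ge4$ because $2/g\le g^{-1/2}$.

After the remaining $\lceil5m/\ell\rceil+5r$ stages, we have $\Psi<4^m\cdot2^{-2m}g^{-2r}=g^{-2r}$. Two entrants with at most $r$ losses each would contribute at least $g^{-2r}$. □

By Lemma 6, every leaf with at most $r$ setbacks names Player 1. Lemma 5 now gives the following.

**Corollary 7** *If $F$ is a $(t,\tau,\beta)$-format tuned to $\epsilon$, then $\mathrm{Swiss}(F,m,r)$ is a $(t',\tau',\beta')$-format tuned to $\epsilon$, where*
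$$t'=Tt,\qquad\tau'=T(1+\beta)^T\tau,\qquad\beta'=\sum_{k>r}\binom Tk\beta^k .$$

### 5.3 Three Formats

In this subsection all formats are tuned to a fixed $\epsilon$, and $N\ge32$ is an integer. Let $b$ be the least odd integer that is at least $9/\epsilon^2$. The series $Q$ of $b$ games is a $(b,b,q)$-format of order 1, with $q=2^{-24}$.

We first build a format $A_N$ with a short audit but only polynomially small error, and a format $B_N$ with exponentially small error but a longer audit.

**Lemma 8** *There are formats $A_N$ and $B_N$ of order at least $N$ whose parameters satisfy*
$$\tau_A=O(bN),\qquad\beta_A\le N^{-3},$$
$$t_B=O(bN),\qquad\tau_B=O(bN^2),\qquad\beta_B\le2^{-2N}.$$

**Proof.** *The format $A_N$.* Suppose that $F$ has order $\ell\ge32$ and $\beta\le\ell^{-3}$, and let $m\le\ell$. Then $\mathrm{Swiss}(F,m,3)$ has $T\le m+20\le2\ell$ stages, so $T\beta\le2\ell^{-2}$. Corollary 7 gives
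$$\tau'\le(m+20)e^{1/\ell}\tau,\qquad\beta'\le\sum_{k\ge4}\frac{(T\beta)^k}{k!}\le(T\beta)^4\le\ell^{-6}.\tag{1}$$

Start with $G_0=\mathrm{Swiss}(Q,32,0)$, which has 192 stages and order $\ell_0=32$. Its parameters satisfy $\tau\le193b$ and $\beta\le(1+q)^{192}-1\le\ell_0^{-3}$.

Let $G_{k+1}=\mathrm{Swiss}(G_k,\ell_k,3)$, which has order $\ell_{k+1}=\ell_k^2$. By (1), every $G_k$ has $\beta\le\ell_k^{-3}$. Also by (1), the ratio of $\tau$ to the order grows by a factor of at most $e^{21/\ell_k}$ from $G_k$ to $G_{k+1}$. Since $\sum_k21/\ell_k<1$, the format $G_k$ has $\tau\le17b\ell_k$.

Choose $k$ with $\ell_k\le N<\ell_k^2$, and put $A_N=\mathrm{Swiss}(G_k,\lceil N/\ell_k\rceil,3)$. Its order lies between $N$ and $2N$. By (1), $\tau_A=O(bN)$ and $\beta_A\le\ell_k^{-6}\le N^{-3}$.

*The format $B_N$.* Here we use the estimate $\beta'\le2^T\beta^{r+1}$. Let $\ell=\lceil\lg N\rceil$. The format $W=\mathrm{Swiss}(Q,\ell,\ell)$ has order $\ell$ and $11\ell$ stages. Since $(1+q)^{11}\le2$ and $2^\ell\le2N$,
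$$t_W=11\ell b,\qquad\tau_W\le22\ell Nb,\qquad\beta_W\le2^{11\ell}q^{\ell}=2^{-13\ell}.$$

Let $m=\lceil N/\ell\rceil$ and $B_N=\mathrm{Swiss}(W,m,m)$. Its order $m\ell$ lies between $N$ and $2N$. It has $T\le11m$ stages, and $T\beta_W\le11N^{-12}\le1$. Hence
$$t_B\le121m\ell b=O(bN),\qquad\tau_B\le eT\tau_W=O(bN^2),$$
and $\beta_B\le2^{11m-13\ell m}\le2^{-2N}$. □

We combine the two so that Player 1 rarely has to enter $B_N$. When he stays out of it, it needs no audit.

```
Program C_N (for 2^N entrants)
  Stage 1: All entrants play A_N. Let y be the winner.
  Stage 2: All entrants except y play B_N. Let z be the winner.
  Stage 3: y and z play a series of (2N+1)b games.
  Name the winner of that series.
```

**Theorem 9** *For every $\epsilon$ and every $N\ge32$, the format $C_N$ is a $(t,\tau,2^{-N})$-format tuned to $\epsilon$, with $\tau=O(N/\epsilon^2)$.*

**Proof.** The last stage has $\tau_3=(2N+1)b$ and $\beta_3\le q^{2N}$. Player 1 has a heat in stage 2 only after a setback in stage 1. By Lemma 5,
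$$E[K_1]\le\tau_A+t_B+\beta_A\tau_B+(1+\beta_A)(1+\beta_B)\tau_3=O(bN).$$
A leaf that does not name Player 1 has either a setback in stage 3, or setbacks in both stages 1 and 2. The expected number of such open leaves is at most
$$(1+\beta_A)(1+\beta_B)\beta_3+\beta_A\beta_B\le2^{-N}.\qquad\square$$

## 6 An Upper Bound for a Common Advantage

Auditing $C_N$ already gives the optimal number of rounds. A few preliminary knockout levels make the number of games optimal too.

Suppose that $a_j\ge\epsilon$ for all $j$, and choose the length $f$ of the final series using $\epsilon$ in place of $\epsilon_1$. Put
$$\delta=\Delta/5,\qquad\lambda=\lceil\lg(1/\delta)\rceil,\qquad N=\max(32,\lceil\lg n\rceil,\lambda),\qquad h=\lceil\lg(N/\lambda)\rceil .$$

```
Program Best-Player-Without-Tanking(n, ε, Δ)
  Do for i = 1 to h, stopping early if only two players remain:
    Pair the remaining players. An odd player gets a bye.
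    Each pair plays a series long enough that Player 1 would lose
      it with probability at most δ/2^i. The losers leave.
  Run Audited-Playoff(C_N, τ, δ) on the remaining players,
    with C_N tuned to ε and τ as in Theorem 9.
```

**Theorem 10** *This deterministic playoff is tanking-proof. If every $a_j\ge\epsilon$, then against every adversary it names Player 1 with probability at least $1-\Delta$. In expectation it uses $O(\epsilon^{-2}\lg(n/\Delta))$ rounds and $O(\epsilon^{-2}n\lg(1/\Delta))$ games. It never uses more than $O(\Delta^{-1}\epsilon^{-2}\lg(n/\Delta))$ rounds.*

**Proof.** A champion has won all his preliminary series. Turning more of his games into wins leaves the list of survivors unchanged. So Theorem 4 shows that the playoff is monotone, and Lemma 2 shows that it is tanking-proof.

Player 1 leaves in the preliminaries with probability at most $\delta$. By Theorems 4 and 9, the total error is at most $5\delta=\Delta$.

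The series at level $i$ have length $O((i+\lambda)/\epsilon^2)$. Since $h^2=O(N)$ and $h\lambda\le2N$, the preliminaries take $O(N/\epsilon^2)$ rounds. The rest of the playoff never takes more than $f+\tau/\delta$ rounds. Allowing for the chance that Player 1 has left, it takes at most $f+4\tau+\delta(\tau/\delta)=O(N/\epsilon^2)$ rounds in expectation.

Level $i$ has at most $2^{1-i}n$ series, so the preliminaries use $O(n\lambda/\epsilon^2)$ games. At most $n\lambda/N+2$ players survive them. The expected number of later games is therefore
$$O\big((n\lambda/N+2)\,N/\epsilon^2\big)=O(n\lambda/\epsilon^2).\qquad\square$$

## 7 An Upper Bound for Unequal Advantages

When the advantages differ, a random seeding is likely to keep Player 1 away from his closest rivals until the field is small. The early stages can then be tuned to larger advantages.

Put $\delta=\Delta/4$, $M=32+4\lceil\lg(1/\delta)\rceil$ and $L_0=\lceil\lg n\rceil$. As long as $L_k>M$, define $L_{k+1}=L_k-\lceil L_k/4\rceil$ and $i_k=\lfloor L_k/2\rfloor$. The following compound format is played by everyone except $d$.

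```
Program Seeded-Format
  Seat the players uniformly at random in 2^(L_0) seats.
  Fill the other seats with dummies.
  Do for k = 0, 1, ... while L_k > M:
    Cut the 2^(L_k) remaining entrants into consecutive heats
      of size 2^(L_k - L_(k+1)).
    Each heat plays C_(L_k), tuned to ε_(i_k).
    Only the heat winners remain, in the same order.
  The remaining entrants play C_M, tuned to ε_1.
  Name its winner (or a fixed real player, if it is a dummy).
```

**Theorem 11** *For all known advantages $a_2\le\dots\le a_n$, there is a choice of*
$$\tau=O\Big(\sum_{i=1}^{\lfloor\lg n\rfloor}\frac1{\epsilon_i^2}+\frac{\lg(1/\Delta)}{\epsilon_1^2}\Big)$$
*for which the audited playoff with the seeded format is tanking-proof and, against every adversary, names Player 1 with probability at least $1-\Delta$ in $O(\tau)$ expected rounds.*

**Proof.** Tanking-proofness follows from Theorem 4 and Lemma 2. We check the hypothesis of Theorem 4, so assume that Player 1 is not $d$.

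In iteration $k$, the members of his heat come from his block of $2^{L_0-L_{k+1}}$ consecutive original seats. Call the seating *good* if, for every $k$, this block contains none of Players $2,\dots,2^{i_k}$. The condition for $k$ fails with probability at most
$$2^{i_k-L_{k+1}}\le2^{1-L_k/4}.$$
The $L_k$ in question are distinct integers larger than $M$. So the seating fails to be good with probability at most $11\cdot2^{-M/4}\le\delta$.

Fix a good seating. We have $a_j\ge\epsilon_i$ whenever $j\ge2^i$. Hence every heat that can contain Player 1, at any node, has the parameters given by Theorem 9.

The values of $\beta$ over all stages sum to at most $2^{1-M}\le\delta/2$. A leaf without setbacks names Player 1. Lemma 5 therefore gives $E|O_1\setminus\{1\}|\le e^{\delta/2}-1\le\delta$, and
$$E[K_1]=O\Big(\sum_k\frac{L_k}{\epsilon_{i_k}^2}+\frac M{\epsilon_1^2}\Big).$$
Finally, $L_k\le4(L_k-L_{k+1})$ and the $\epsilon_i$ are nondecreasing, so
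$$\sum_k\frac{L_k}{\epsilon_{i_k}^2}\le4\sum_k\sum_{j=L_{k+1}+1}^{L_k}\frac1{\epsilon_{\lfloor j/2\rfloor}^2}\le8\sum_{i=1}^{\lfloor\lg n\rfloor}\frac1{\epsilon_i^2}.$$
Theorem 4 now applies with $\tau$ of the stated order, and $f=O(\tau)$. □

## 8 Future Work

For small $\Delta$ our optimal bound holds only in expectation, because a rare audit can be long. We do not know whether a tanking-proof playoff with $\Delta=1/n$ and constant advantage can always finish within $O(\lg n)$ rounds.

Our replays need players who are out of contention. It would be interesting to know whether this can be avoided. A concrete case is the class of tournaments in which a player leaves after a fixed number of losses and the last one remaining is champion.

Finally, we have shown that tanking-proofness costs at most a constant factor when the advantages are equal and known. It remains open whether that factor must exceed 1, and whether a similar result holds under strong transitivity when the win probabilities are unknown.
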